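# Minimum-Variance Zeroth-Order Estimators Without Knowing the Gradients: The Price of Learning Directional Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variance of zeroth-order gradient estimators that use $b$ perturbations per gradient in dimension $d$, as the perturbation stepsize tends to zero. Ma and Huang showed that, for $b=1$, both fixed-length and directionally aligned perturbations multiply the squared gradient norm by $d$. Later work found the best distribution when the second-moment matrix of the gradients is known. We construct a scheme that needs no such knowledge. On every bounded gradient sequence, its cumulative second moment is at most $1+\epsilon$ times that of the best fixed distribution favoring $r$ directions, plus $O_\epsilon(d^2r(r+b)/b^3)$. This holds for all $r$ at once and uses no extra function evaluations. We prove a matching lower bound, which determines the minimax cost for every gradient spectrum and every batch size up to a universal constant, with no logarithmic factors. We also correct the lower bound in the theorem of Ma and Huang and give an application to stochastic gradient descent.

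## 1 Introduction

*Zeroth-order optimization* minimizes $f(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$ using function values alone. Given a random matrix $V=[v_1,\dots,v_b]$ with $\mathbb EVV^\top=I$, it estimates $a=\nabla f(x;\xi)$ by

$$\sum_{j=1}^b\frac{f(x+\mu v_j;\xi)-f(x;\xi)}{\mu}\,v_j\ \longrightarrow\ \hat g:=VV^\top a\qquad(\mu\to0).\tag{1}$$

The limit is unbiased, so minimizing its variance means minimizing $\mathbb E\|\hat g\|^2$.

For $b=1$, Theorem 2.2 of Ma & Huang (2025) states that the minimum is $d\|a\|^2$. This value is attained by fixed-length perturbations and by their *directionally aligned perturbations* (DAPs). In fact, prior information allows a smaller value. For gradients with a known second-moment matrix $\Sigma$, the infimum is $(\operatorname{tr}\Sigma^{1/2})^2$, which can be $d$ times smaller than $d\operatorname{tr}\Sigma$. The optimum is known for every $b$ (Li et al., 2026; see also Bakong et al., 2026; Liu, 2026). A zeroth-order method, however, does not know $\Sigma$, and it sees only $b$ numbers about each gradient.

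> *Q1: Can the minimum variance be approached using only the observations that the estimator already makes?*

**Contribution 1**: We construct *spectrally aligned perturbations* (SAPs), which keep the form of Eq. (1) and the constraint $\mathbb EVV^\top=I$ in every round. Their cumulative cost is within a factor $1+\epsilon$ of the best fixed distribution, plus a term independent of the number of rounds. It also never exceeds $1+\epsilon$ times the cost of the best distribution that favors no direction. The gradients may depend on earlier perturbations, as they do in SGD.

> *Q2: How much variance must be spent on learning the alignment?*

**Contribution 2**: We show that the price of learning $r$ directions is of order $d^2r(r+b)/b^3$, which is $d^2r^2$ for the two-point estimator. The upper and lower bounds match for every spectrum.

**Contribution 3**: For non-convex SGD with bounded stochastic gradients and $b=1$, we replace $d\operatorname{tr}\Sigma$ by $(\operatorname{tr}\Sigma^{1/2})^2$ in the leading term of the complexity.

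### 1.1 Paper Structure

Section 2 states the main theorem, Section 3 applies it to SGD, and Section 4 describes the scheme. Appendix A discusses related work. Appendices B and C prove the upper and lower bounds, and Appendix D lists limitations.

Throughout, $c,C>0$ are universal constants that may change between lines. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. We fix $1\le b\le d$ and put $\kappa:=d/b$.

## 2 The Minimum Variance with Unknown Gradients

**Assumption 2.1** (Unbiased perturbation schemes). *Each round $t=1,\dots,T$ proceeds as follows.*

1. *A gradient $a_t$ with $\|a_t\|\le1$ is fixed. It may be random and may depend on all earlier rounds.*
2. *Using only its own past record, the scheme selects a distribution on $\mathbb R^{d\times b}$ with $\mathbb EVV^\top=I$. It draws $V_t$ from this distribution with fresh randomness.*
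3. *The scheme observes $y_t=V_t^\top a_t$ and outputs $\hat g_t=V_ty_t$.*

Other gradient bounds, and the normalization $\mathbb EVV^\top=\delta I$ used by Ma and Huang, follow by scaling. Define

$$\mathcal C_T:=\sum_{t\le T}\mathbb E\|\hat g_t\|^2,\qquad G:=\sum_{t\le T}\mathbb E\,a_ta_t^\top .$$

The total variance is $\mathcal C_T-\operatorname{tr}G$. For $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $0\le r\le d$, let $\tau_r:=\sum_{i>r}\lambda_i$ and

$$\Phi_r(\lambda):=\inf\Big\{\sum_i\frac{\lambda_i}{w_i}\ :\ 1\ge w_1\ge\dots\ge w_d>0,\ \ w_{r+1}=\dots=w_d,\ \ \sum_iw_i\le b\Big\}.$$

For a positive semidefinite matrix, $\Phi_r$ is applied to its eigenvalues. We have $\Phi_0=\kappa\sum_i\lambda_i$. For $b=1$, Cauchy–Schwarz gives

$$\Phi_r=\Big(\sum_{i\le r}\sqrt{\lambda_i}+\sqrt{(d-r)\tau_r}\Big)^2.$$

The following known fact identifies $\Phi_d(G)$ as the cost of the best fixed distribution (see Li et al., 2026; Liu, 2026).

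**Lemma 2.2.** *Let $(u_i)$ be an orthonormal basis. If $\mathbb EVV^\top=I$, there are $w_i\in(0,1]$ with $\sum_iw_i\le b$ and $\mathbb E\|VV^\top u_i\|^2\ge1/w_i$. Every such $w$ is realized with equality. Hence, for $\Sigma\succeq0$,*

$$\inf_V\mathbb E\operatorname{tr}\big(\Sigma(VV^\top)^2\big)=\Phi_d(\Sigma)\ge(\operatorname{tr}\Sigma^{1/2})^2/b.\tag{2}$$

*Proof.* Let $\Pi$ project onto the range of $V$, and put $w_i=\mathbb E\|\Pi u_i\|^2$. Apply Cauchy–Schwarz to $1=\mathbb E\langle\Pi u_i,VV^\top u_i\rangle$.

Conversely, place consecutive half-open intervals of lengths $w_i$ in $[0,b)$, and select those that meet a uniformly shifted copy of $\mathbb Z$ (Madow, 1949). This selects at most $b$ indices, and selects $i$ with probability $w_i$. Take the columns $u_i/\sqrt{w_i}$ for the selected indices, padded with zeros.

Eq. (2) follows by working in an eigenbasis of $\Sigma$, using rearrangement and Cauchy–Schwarz. □

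**On the Lower Bound for a Fixed Gradient.** The lower bound $d\|a\|^2$ of Ma and Huang holds on average over the direction of $a$, but it fails for a fixed $a$. The sharp form of their inequality is as follows.

**Proposition 2.3.** *Let $d\ge2$, $\|a\|=1$, $\mathbb Evv^\top=I$ and $\mathbb E\|v\|^4=d^2+\rho$. Then*

$$x_-\le\mathbb E\,a^\top(vv^\top)^2a\le x_+,\qquad x_\pm:=d+\frac\rho2\pm\frac12\sqrt{\rho^2+4(d-1)\rho}.$$

*Both endpoints are attained for every $\rho\ge0$.*

*Proof.* Call the middle quantity $x$. Lemma 2.2 with $u_1=a$, together with Cauchy–Schwarz, gives

$$\frac1x+\frac{(d-1)^2}{d^2+\rho-x}\le1.$$

This is equivalent to $(x-d)^2\le\rho(x-1)$, whose roots are $x_\pm>1$. For either root $x$, take $w_1=1/x$ and $w_i=(1-1/x)/(d-1)$ for $i>1$ in Lemma 2.2. Then $\mathbb E\|v\|^4=\sum_i1/w_i=d^2+\rho$. □

The upper bound and the quadratic inequality are due to Ma and Huang. The lower root is below $d$ whenever $\rho>0$, and tends to $1$ as $\rho\to\infty$. So alignment can save a factor $d$, whereas a DAP gives exactly $d\|a\|^2$. Our main theorem determines how much of this saving survives when the alignment must be learned. Put

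$$A_r:=\kappa^2r\Big(1+\frac rb\Big)=\frac{d^2r(r+b)}{b^3}.$$

**Theorem 2.4.** *There are universal constants $\epsilon_0,c,C>0$ such that the following hold under Assumption 2.1.*

*(a) For $0<\epsilon\le\epsilon_0$, the SAP scheme, whose only inputs are $d,b,\epsilon$, satisfies*

$$\mathcal C_T\le\min_{0\le r\le d}\Big\{(1+C\epsilon)\,\Phi_r(G)+C\epsilon^{-5}A_r\Big\}$$

*for every gradient process and every $T$.*

*(b) Fix a spectrum $\lambda$ and $T\ge d+\sum_i\lambda_i$. Every scheme, even one that knows $\lambda$ and $T$, satisfies*

$$\sup\mathcal C_T\ge\max\Big\{\Phi_d(\lambda),\ c\min_{0\le r\le d}\big(\Phi_r(\lambda)+A_r\big)\Big\},$$

*where the supremum is over processes with $\lambda_i(G)\le\lambda_i$ for all $i$.*

*In particular, the minimax cost over this class is $\Theta\big(\min_r\{\Phi_r(\lambda)+A_r\}\big)$.*

*Remark.* Three special cases illustrate the theorem.

- Taking $r=0$ gives $\mathcal C_T\le(1+C\epsilon)\kappa\operatorname{tr}G$. For $b=1$, SAPs thus lose at most a factor $1+C\epsilon$ against fixed-length perturbations and DAPs.
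- For i.i.d. gradients with second moment $\Sigma$, every scheme costs at least $T\Phi_d(\Sigma)$ by Eq. (2). SAPs cost at most $(1+C\epsilon)T\Phi_d(\Sigma)$ plus a term independent of $T$.
- Suppose $\lambda$ has $r\ge b$ equal nonzero entries with sum $N$. By the theorem and Eq. (8) below with $k=\lceil r/2\rceil$, the minimax cost is
$$\Theta\Big(\min\Big\{\frac{dN}b,\ \frac{rN}b+\frac{d^2r^2}{b^3}\Big\}\Big).$$

*Proof.* Part (a) is proved in Appendix B. The expected cost is linear in $\mathbb E(VV^\top)^2$, and we learn this matrix online. Part (b) is proved in Appendix C. There, Hardy's inequality bounds the growth of the log-determinant of a Fisher information matrix. □

## 3 Convergence of SGD with Learned Perturbations

Consider the iteration $x_{t+1}=x_t-\eta\hat g_t$. Here $a_t=\nabla f(x_t;\xi_t)$, the $\xi_t$ are fresh independent samples, and $\hat g_t$ comes from the SAP scheme with $\epsilon=\epsilon_0$.

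**Corollary 3.1.** *Let $f$ be $L$-smooth with $f(x_1)-\inf f\le\Delta$. Suppose that for all $x$ the stochastic gradient is unbiased, has norm at most $1$, and has second-moment matrix at most $\Sigma\neq0$. For any $0\le r\le d$ and $\gamma>0$, a suitable constant learning rate gives $\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le\gamma$ whenever*

$$T\ge C\Big(\frac{L\Delta\,\Phi_r(\Sigma)}{\gamma^2}+\frac{\sqrt{L\Delta A_r}}{\gamma}\Big).$$

*Proof.* Since $G\preceq T\Sigma$, Theorem 2.4 gives $\mathcal C_T\le B:=C(T\Phi_r(\Sigma)+A_r)$. Smoothness and unbiasedness give

$$\eta\sum_t\mathbb E\|\nabla f(x_t)\|^2\le\Delta+L\eta^2B/2.$$

With $\eta=\sqrt{2\Delta/(LB)}$, the smallest summand is at most $\sqrt{2L\Delta B}/T$. □

For $b=1$ and $r=0$, this has the order $d/\gamma^2$ obtained by Ma and Huang, who do not assume bounded gradients. For $r=d$, the leading term is $L\Delta(\operatorname{tr}\Sigma^{1/2})^2/\gamma^2$, and the dimension appears explicitly only in the $1/\gamma$ term.

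## 4 Spectrally Aligned Perturbations (SAPs)

### 4.1 The Spectral Alignment Property

The scheme maintains a state $(K,M)$. The symmetric matrix $M$ approximates $\mathbb E(VV^\top)^2$, and the scalar $K$ is the cost of an unfavored direction. For an integer $k\ge1$, the allowed states form the compact convex set

$$\mathcal K_k:=\big\{(K,M):\ I\preceq M\preceq KI,\ \ K\le\kappa/\epsilon,\ \ \operatorname{tr}M^{-1}\le b,\ \ \operatorname{tr}(KI-M)\le kK\big\}.$$

This set contains $(\kappa,\kappa I)$, and all its points have $K\ge\kappa$. The last constraint is a convex relaxation of favoring at most $k$ directions. With a state we associate the commuting matrices

$$Y=M/K,\qquad Q=Y^{1/2},\qquad P=(1+1/d)I-Y.$$

On $\mathcal K_k$ they satisfy

$$Q\preceq I,\quad\|Q^{-1}\|\le\sqrt{\kappa/\epsilon},\quad I/d\preceq P\preceq2I,\quad\operatorname{tr}P\le2k,\quad\operatorname{tr}P^{1/2}\le\sqrt{2kd}.\tag{3}$$

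We use the regularizer

$$R_k(K,M):=K\phi(Y)+\frac{K^2}{2\epsilon^2},\qquad\phi(Y):=2\beta\operatorname{tr}(I-Y^{1/2})-2\alpha\operatorname{tr}P^{1/2},$$

where

$$\beta:=\frac{d(k+b)}{\epsilon^3b^2},\qquad\alpha:=\frac{\sqrt{kd}\,(k+b)}{\epsilon^3b^2}.$$

The second term of $\phi$ absorbs the noise within the unfavored subspace. The first term absorbs the rest, which has low rank.

### 4.2 The Sampling Strategy and Its Implementation

---

**Algorithm 1:** One round from the state $(K,M)$

Let $(m_i,u_i)$ be the eigenpairs of $M$, and let $q_i=\sqrt{m_i/K}$.

1. **Aligned round** (probability $1-\epsilon$). Select at most $b$ indices with inclusion probabilities $1/m_i$, as in Lemma 2.2. For the selected indices use the columns $\sqrt{s_i}\,u_i$, where $s_i=m_i(1-\epsilon q_i/d)/(1-\epsilon)$. Set $\hat L=0$ and $\bar c=\|\hat g\|^2$.
2. **Probing round** (probability $\epsilon$). Draw a standard Gaussian matrix $Z\in\mathbb R^{d\times b}$, use $V=(db)^{-1/2}Q^{1/2}Z$, and observe $y$. Set $\bar c=0$ and
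$$z=\frac{Zy}{\|y\|},\qquad\omega=\frac{\min\{db\|y\|^2,\ b/\epsilon\}}{\epsilon b(b+1)},\qquad\hat L=\omega\,Q^{-1/2}(zz^\top-I)Q^{-1/2}.$$
If $y=0$, set $\hat L=0$.

**Output:** $\hat g=Vy$, $\hat L$ and $\bar c$.

---

**Algorithm 2:** The SAP scheme

Run Algorithm 1 in phases $j=0,1,\dots$. Put $k_0=0$ and $k_j=2^{j-1}$ for $j\ge1$.

1. In phase $0$, use the state $(\kappa,\kappa I)$.
2. In phase $j\ge1$, use the minimizer over $\mathcal K_{k_j}$ of $R_{k_j}(K,M)+\sum_s\langle\hat L_s,M\rangle$, where $s$ ranges over the earlier rounds of this phase.
3. End phase $j$ once the sum of its values $\bar c$ reaches $B_j:=\epsilon^{-5}A_{2^j}$.

---

The minimizer is unique by Eq. (4) below. By orthogonal invariance it is diagonal in an eigenbasis of $\sum_s\hat L_s$. An update therefore needs one eigendecomposition and a convex program in $d+1$ scalars.

**Proposition 4.1.** *Fix a state and a vector $a$ with $\|a\|\le1$. Let $\ell=a^\top Ma$ and $\epsilon\le1/20$. Algorithm 1 satisfies:*

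*(a) $\mathbb EVV^\top=I$;*

*(b) $\bar c\le4\kappa^2/\epsilon^2$, $\ \mathbb E\bar c\le\ell/(1-\epsilon)$, and $\mathbb E\|\hat g\|^2\le(1+4\epsilon)\mathbb E\bar c$;*

*(c) $\mathbb E\hat L=\pi\,aa^\top$ for a scalar $\pi$ with $|\pi-1|\le C\epsilon$.*

*Proof.* See Appendix B.2. □

## 5 Conclusion

The variance saved by aligning perturbations with the gradients can be obtained without knowing those gradients. Learning $r$ directions costs an additional $\Theta(d^2r(r+b)/b^3)$. Balancing this price against the saving gives the minimax cost for every spectrum, and a single scheme attains it up to a constant.

## References

- Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- K. Bakong, L. Massoulié, E. Oyallon, K. Scaman. Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701, 2026.
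- F. Benzing, M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML, 2019.
- M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
- Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. COLT, 2018.
- Y. Chen, E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. NeurIPS, 2015.
- K. Choromanski, A. Pacchiano, J. Parker-Holder, Y. Tang, V. Sindhwani. From complexity to simplicity: adaptive ES-active subspaces for blackbox optimization. NeurIPS, 2019.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
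- W. Kotłowski, G. Neu. Bandit principal component analysis. COLT, 2019.
- Z. Li, T. Ren, Z. Zhang, X. Chen, Y. Peng. Optimal low-rank stochastic gradient estimation for LLM training. arXiv:2603.20632, 2026.
- K. Liu. Unbiased low-rank approximation for repeated matrix–vector multiplication: stability and optimal sampling. arXiv:2611.00787, 2026.
- S. Ma, H. Huang. Revisiting zeroth-order optimization: minimum-variance two-point estimators and directionally aligned perturbations. ICLR, 2025.
- W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
- N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, J. Sohl-Dickstein. Guided evolutionary strategies. ICML, 2019.
- H. Namkoong, A. Sinha, S. Yadlowsky, J. Duchi. Adaptive sampling probabilities for non-smooth optimization. ICML, 2017.
- A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.
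- J. Zimmert, H. Luo, C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

# Appendix

## A Related Works

**Optimal Fixed Distributions.** The closest result is that of Li et al. (2026), who solve the design problem for $VV^\top$ both without information and with a given second-moment matrix. Benzing et al. (2019) and Bakong et al. (2026) construct optimal unbiased low-rank approximations, and Liu (2026) describes the feasible matrix bounds on their second moments. These works supply the benchmark $\Phi_d$ but take the relevant matrix as input. Theorem 2.4 concerns reaching that benchmark from directional derivatives alone.

**Learning a Sampling Distribution.** Namkoong et al. (2017) and Borsos et al. (2018) learn sampling probabilities over a fixed finite set from bandit feedback. In our setting this corresponds to knowing the eigenvectors of $G$. Sampling in the wrong basis can lose a factor $d$, for example when the gradient is $d^{-1/2}(1,\dots,1)$ and $b=1$. Maheswaranathan et al. (2019) and Choromanski et al. (2019) steer perturbations toward surrogate or estimated gradient subspaces.

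**Bandit PCA.** Kotłowski & Neu (2019) and Blanchard et al. (2026) study the learning of a leading eigenvector from quadratic feedback. The regret $\tilde\Theta(r\sqrt{dT})$ of the latter involves the same time scale $dr^2$ as our case $b=1$, and its lower bound also uses a hidden subspace. The objective there is different, and there is no unbiasedness constraint.

**Techniques.** Follow-the-regularized-leader and doubling are standard. Square-root regularizers go back to Audibert & Bubeck (2009) and, for matrices, Allen-Zhu et al. (2015). Zimmert et al. (2019) regularize both a variable and its complement. The truncation in $\omega$ follows truncated spectral initialization (Chen & Candès, 2015). Our lower bound belongs to the van Trees method (Gill & Levit, 1995), which Nayak & Zhou (2026) apply to adaptive low-rank tomography.

## B Derivation of the Upper Bound

Throughout this appendix, $\epsilon\le\epsilon_0\le1/20$.

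### B.1 Proof of Theorem 2.4(a)

*Proof.* **The comparator.** Fix $r$ and a vector $w$ that is feasible for $\Phi_r(G)$. If $r=0$, take the optimal choice $w_i=1/\kappa$. In an ordered eigenbasis of $G$, put

$$M^*=\operatorname{diag}\Big(\frac1{(1-\epsilon)w_i+\epsilon/\kappa}\Big),\qquad K^*=\|M^*\|.$$

Then $(K^*,M^*)\in\mathcal K_k$ for all $k\ge\max\{r,1\}$, and

$$\langle M^*,G\rangle\le(1-\epsilon)^{-1}\sum_i\lambda_i(G)/w_i.$$

Write $\ell_t=a_t^\top M_ta_t$ and $\ell^*_t=a_t^\top M^*a_t$. Let $I_j$ be the set of rounds $t\le T$ that lie in phase $j$.

**One phase.** Let $j\ge1$ with $k=k_j\ge r$. Since $\operatorname{tr}(I-Y^{1/2})\le k$ and $\alpha\sqrt{kd}=\beta k$, Eq. (3) gives $|\phi|\le5\beta k$. Hence $|R_k|\le6\epsilon^{-4}A_k$ on $\mathcal K_k$.

Let $D_R$ be the Bregman divergence of $R_k$, and define

$$S_t:=\sup_{(K',M')\in\mathcal K_k}\Big\{\langle\hat L_t,M_t-M'\rangle-D_R\big((K',M'),(K_t,M_t)\big)\Big\}.$$

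Let $F_t$ be the function minimized in round $t$. First-order optimality gives $F_t\ge\min F_t+D_R(\cdot,(K_t,M_t))$ on $\mathcal K_k$. Therefore

$$\min\big(F_t+\langle\hat L_t,\cdot\rangle\big)\ge\min F_t+\langle\hat L_t,M_t\rangle-S_t.$$

Telescoping and evaluating at $(K^*,M^*)$ yields

$$\sum_{t\in I_j}\langle\hat L_t,M_t-M^*\rangle\le12\epsilon^{-4}A_k\mathbf 1\{I_j\ne\emptyset\}+\sum_{t\in I_j}S_t.$$

The event $\{t\in I_j\}$, the state and $a_t$ are all fixed before the draw in round $t$. So we may apply Proposition 4.1(c) and Lemma B.2 conditionally. Since $\epsilon^{-4}A_{k_j}=\epsilon B_{j-1}$, we obtain, for small enough $\epsilon_0$,

$$\mathbb E\sum_{t\in I_j}\ell_t\le(1+C\epsilon)\,\mathbb E\sum_{t\in I_j}\ell_t^*+C\epsilon B_{j-1}\,\mathbb P(I_j\ne\emptyset).$$

**All phases.** Let $\bar{\mathcal C}=\mathbb E\sum_{t\le T}\bar c_t$, which is finite. Phase $j$ starts only after phase $j-1$ has accumulated $B_{j-1}$. Hence

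$$\sum_{j\ge1}B_{j-1}\mathbb P(I_j\ne\emptyset)\le\bar{\mathcal C}.$$

By Proposition 4.1(b), phase $j$ accumulates at most $2B_j$. Since $2A_s\le A_{2s}\le4A_s$, the phases with $k_j<r$ accumulate at most $16\epsilon^{-5}A_r$ in total. If $r=0$, there are no such phases, and $\ell_t=\ell_t^*$ throughout phase $0$. Using $\mathbb E\bar c\le\ell/(1-\epsilon)$ in the remaining phases, we get in all cases

$$\bar{\mathcal C}\le16\epsilon^{-5}A_r+(1+C\epsilon)\langle M^*,G\rangle+C\epsilon\,\bar{\mathcal C}.$$

Absorb the last term into the left side, use $\mathcal C_T\le(1+4\epsilon)\bar{\mathcal C}$, and take the infimum over $w$. □

### B.2 Proof of Proposition 4.1

*Proof.* (a) Aligned rounds contribute $I-\epsilon Q/d$, and probing rounds contribute $\epsilon Q/d$.

(b) We have $\bar c\le\max_is_i^2\le4\kappa^2/\epsilon^2$. Also,

$$\mathbb E\bar c=\sum_i\frac{(1-\epsilon q_i/d)^2}{1-\epsilon}\,m_i(u_i^\top a)^2\in\Big[(1-\epsilon)\ell,\ \frac\ell{1-\epsilon}\Big].$$

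Since $\mathbb E(ZZ^\top)^2=b(d+b+1)I$ and $Q\preceq I$, probing rounds contribute at most $3\epsilon\|a\|^2\le3\epsilon\ell$ to $\mathbb E\|\hat g\|^2$.

(c) Assume $a\neq0$, and write $Q^{1/2}a=\sigma e$ with $\|e\|=1$ and $0<\sigma\le1$. In a probing round, $\chi^2:=\|Z^\top e\|^2$ is chi-squared with $b$ degrees of freedom. We have $db\|y\|^2=\sigma^2\chi^2$ and $e^\top z=\chi$.

The matrix $(I-ee^\top)Z$ is independent of $Z^\top e$. So $(I-ee^\top)z$ is standard Gaussian on $e^\perp$ and is independent of $\chi$. It follows that $\mathbb E[zz^\top-I\mid\chi]=(\chi^2-1)ee^\top$. Hence $\mathbb E\hat L=\pi aa^\top$, where

$$\pi=\frac{\mathbb E\big[\min\{\sigma^2\chi^2,b/\epsilon\}(\chi^2-1)\big]}{\sigma^2b(b+1)}.$$

Now $\mathbb E\chi^2(\chi^2-1)=b(b+1)$, and $0\le x-\min\{x,b/\epsilon\}\le\epsilon x^2/b$ for $x\ge0$. Therefore

$$|\pi-1|\le\epsilon b^{-3}\,\mathbb E\chi^4(\chi^2+1)\le C\epsilon.\qquad\square$$

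### B.3 Supporting Lemmas

The Bregman divergence of $N\mapsto-2\operatorname{tr}N^{1/2}$ is

$$D(N',N)=\operatorname{tr}\big(N^{-1/2}(N'^{1/2}-N^{1/2})^2\big).$$

The function $K\phi(M/K)$ has partial derivative $\nabla\phi(Y)$ in $M$, and $\phi(Y)-\langle\nabla\phi(Y),Y\rangle$ in $K$. Substituting these into the definition of $D_R$ gives

$$D_R\big((K',M'),(K,M)\big)=K'\big[\beta D(Y',Y)+\alpha D(P',P)\big]+\frac{(K'-K)^2}{2\epsilon^2}.\tag{4}$$

**Lemma B.1.** *Let $0\prec N,N'\preceq2I$, let $L$ be symmetric, and put $X=N^{1/4}LN^{1/4}$. For every $\gamma>0$,*

$$\langle L,N-N'\rangle-\gamma D(N',N)\le\frac2\gamma\operatorname{tr}(N^{1/2}X^2)+2\|L\|_*\mathbf 1\{\|X\|>\gamma/2\}.$$

*Proof.* Put $\Delta=N'^{1/2}-N^{1/2}$ and $E=N^{-1/4}\Delta$. Then $D(N',N)=\|E\|_F^2$ and

$$\langle L,N-N'\rangle=-2\operatorname{tr}(N^{1/4}XE)-\operatorname{tr}(L\Delta^2).$$

The first term is at most $\frac2\gamma\|N^{1/4}X\|_F^2+\frac\gamma2\|E\|_F^2$. The second equals $-\operatorname{tr}(E^\top XE)$, which is at most $\frac\gamma2\|E\|_F^2$ when $\|X\|\le\gamma/2$. It is always at most $2\|L\|_*$, because $\|\Delta\|\le\sqrt2$. □

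**Lemma B.2.** *Fix a state in $\mathcal K_k$ and a vector $a$ with $\|a\|\le1$. The quantity $S$ of Appendix B.1 satisfies $\mathbb ES\le C\epsilon\,a^\top Ma$.*

*Proof.* If $\hat L=0$ then $S=0$. So we assume $a\ne0$, condition on a probing round, and use the notation of Appendix B.2. Probing has probability $\epsilon$, and

$$\kappa\sigma^4=\kappa(a^\top Qa)^2\le K\|Qa\|^2=a^\top Ma.$$

It therefore suffices to prove the conditional bound $\mathbb ES\le C\kappa\sigma^4$.

Add an independent standard Gaussian coordinate along $e$ to $(I-ee^\top)z$. This produces $g\sim\mathcal N(0,I)$, independent of $\chi$ and hence of $\omega$, with

$$z=g+\vartheta e,\qquad\vartheta=\chi-e^\top g.$$

Put $\nu=\sigma^2/(\epsilon b)$. For each fixed $p$,

$$\omega\le\frac1{\epsilon^2b},\qquad\|\omega\|_{L^p}\le C_p\nu,\qquad\|\vartheta\|_{L^p}\le C_p\sqrt b.\tag{5}$$

Let $\Pi$ project onto the eigenspaces of $Y$ with eigenvalues below $1/2$. Then $\operatorname{tr}\Pi\le\min\{2k,d\}\le\sqrt{2kd}$. With $\Pi^\perp=I-\Pi$ and $g_1=\Pi^\perp g$, split $\hat L=L_P+L_Y$, where

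$$L_P=\omega Q^{-1/2}(g_1g_1^\top-\Pi^\perp)Q^{-1/2},\qquad L_Y=\omega Q^{-1/2}(zz^\top-g_1g_1^\top-\Pi)Q^{-1/2}.$$

Let $S_Y$ and $S_P$ be the right sides of Lemma B.1 for $(N,L,\gamma)=(Y,L_Y,\beta)$ and $(P,-L_P,\alpha)$, respectively. We have $M-M'=(K-K')Y+K'(Y-Y')$ and $Y-Y'=P'-P$. Eq. (4) and $K'\le\kappa/\epsilon$ then give

$$S\le\frac{\epsilon^2}2\langle\hat L,Y\rangle^2+\frac\kappa\epsilon(S_Y+S_P).\tag{6}$$

*The first term.* We have

$$\langle\hat L,Y\rangle=\omega\big(g^\top Qg-\operatorname{tr}Q+2\vartheta e^\top Qg+\vartheta^2e^\top Qe\big).$$

By Eq. (5) and Hölder's inequality, its $L^2$ norm is at most $C\nu(\sqrt d+b)\le C\nu\sqrt{db}$. So the first term of Eq. (6) has mean at most $C\kappa\sigma^4$.

*The term $S_Y$.* Here $X=\omega(zz^\top-g_1g_1^\top-\Pi)$ and $z-g_1=\Pi g+\vartheta e$. Thus

$$\|X\|_*\le\omega\big[(\|z\|+\|g\|)\,\|\Pi g+\vartheta e\|+\operatorname{tr}\Pi\big].$$

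The right side has $L^3$ norm at most $C\zeta$, where $\zeta:=\nu\sqrt{d(k+b)}$. Note that $\zeta^2/\beta=\epsilon\sigma^4$ and $\zeta/\beta\le\epsilon^2/\sqrt\kappa$. By Eq. (3), $\|L_Y\|_*\le\sqrt{\kappa/\epsilon}\,\|X\|_*$. Bounding the indicator by $4\|X\|^2/\beta^2$ gives

$$\mathbb ES_Y\le C\frac{\zeta^2}\beta+C\sqrt{\frac\kappa\epsilon}\,\frac{\zeta^3}{\beta^2}\le C\epsilon\sigma^4.$$

*The term $S_P$.* Here $X=-\omega(xx^\top-H)$, where $H=P^{1/2}Q^{-1}\Pi^\perp$ and $x=H^{1/2}g$. Since $0\preceq H\preceq\sqrt2P^{1/2}$, Eq. (3) gives

$$\|H\|\le2,\qquad\operatorname{tr}H\le2\sqrt{kd},\qquad\operatorname{tr}(P^{1/2}H)\le3k.\tag{7}$$

The Gaussian identity $\mathbb E(xx^\top-H)^2=(\operatorname{tr}H)H+H^2$ yields

$$\frac2\alpha\mathbb E\operatorname{tr}(P^{1/2}X^2)\le\frac{C\nu^2k\sqrt{kd}}\alpha\le C\epsilon\sigma^4.$$

If $\|X\|>\alpha/2$, the first bound in Eq. (5) forces $\|x\|^2+2>\sqrt{kd}/(2\epsilon)$. This implies the event $\mathcal B=\{\|x\|^2>8\sqrt{kd}\}$. By Eq. (7),

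$$\mathbb Ee^{\|x\|^2/8}=\det(I-H/4)^{-1/2}\le e^{\operatorname{tr}H/4}\le e^{\sqrt{kd}/2},$$

so $\mathbb P(\mathcal B)\le e^{-\sqrt d/2}$. The indicator term of $S_P$ is at most

$$\frac4\alpha\|L_P\|_*\|X\|\mathbf 1_{\mathcal B}\le\frac{C\omega^2}\alpha(\|g\|^2+d)^2\mathbf 1_{\mathcal B}.$$

By independence and Cauchy–Schwarz, its mean is at most $C(\nu^2/\alpha)d^2e^{-\sqrt d/4}\le C\epsilon\sigma^4$.

Substituting the three bounds into Eq. (6) completes the proof. □

## C Derivation of the Lower Bound

### C.1 Proof of Theorem 2.4(b)

*Proof.* Fix a scheme, and let $\mathcal C^*$ be the supremum in the statement. It is at least the average cost of any random mixture of processes in the class. The processes below are padded with zero gradients up to time $T$.

First let the $a_t$ be i.i.d., equal to the $i$-th coordinate vector with probability $\lambda_i/T$ and to zero otherwise. Eq. (2), applied conditionally in each round, gives $\mathcal C^*\ge\Phi_d(\lambda)$.

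We claim that, for every $1\le k\le d$,

$$\mathcal C^*\ge c\min\{\kappa\tau_{k-1},\,A_k\}.\tag{8}$$

**The claim implies the theorem.** Given $w$ feasible for $\Phi_d$, use the weights $(w_i+1/\kappa)/2$ for $i\le r$ and $1/(2\kappa)$ for $i>r$. This shows that $\Phi_r\le2\Phi_d+2\kappa\tau_r$. Let $k\ge1$ be the smallest index with $\kappa\tau_k\le A_k$; it exists because $\tau_d=0$. Then $A_{k-1}\le\kappa\tau_{k-1}$. Trying $r=k$ and $r=k-1$ gives

$$\min_r(\Phi_r+A_r)\le2\Phi_d+3\min\{\kappa\tau_{k-1},A_k\}\le C\,\mathcal C^*.$$

To prove Eq. (8), we concatenate blocks. A *block of mass* $h>0$ has $\lceil h\rceil$ rounds, and its gradients are multiplied by $\sqrt{h/\lceil h\rceil}$. Blocks of mass zero are omitted. We will use

$$\frac h{\lceil h\rceil}\min\{\lceil h\rceil,s\}\ge\frac12\min\{h,s\}\qquad(s\ge1).\tag{9}$$

**Case $k<5b$.** Draw a uniformly random orthonormal basis $(u_i)$. For $i=1,\dots,\lceil d/4\rceil$, play the vector $u_i$ throughout a block of mass $\lambda_i$. For each basis, this process belongs to the class.

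In block $i$, reveal $u_1,\dots,u_{i-1}$ to the scheme. Each further query reveals at most the coordinate of $u_i$ along one new orthogonal direction, and we may reveal exactly one. Let $u^\perp$ be the component of $u_i$ in the unrevealed subspace, and let $m$ be the dimension of that subspace. By induction and rotation invariance, $u^\perp$ is conditionally uniform on a sphere, and $\mathbb E\|u^\perp\|^2/m=1/(d-i+1)$.

In round $s$ of the block, if $(s-1)b\le d/4$, then $m\ge d/2$. The conditional second moment of $u_i$ dominates $\|u^\perp\|^2/m$ times a projection of rank $m$. By Eq. (2), the expected cost of this round, before scaling, is at least $m^2/(db)\ge\kappa/4$. Eq. (9) and the monotonicity of $\lambda_i$ give

$$\mathcal C^*\ge c\kappa\sum_{i=1}^d\min\{\lambda_i,\kappa\}\ge c\kappa\min\{\tau_{k-1},\kappa k\}.$$

The last step follows by considering whether $\lambda_k\ge\kappa$. Since $A_k\le6\kappa^2k$, Eq. (8) follows.

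**Case $k\ge5b$.** Put $\lambda_i=0$ for $i>d$. Let $n_{-1}=0$ and $n_j=2^jk$ for $j\ge0$. For each $j\ge0$ with $n_j\le d$, define

$$r_j=n_j-n_{j-1},\qquad h_j=r_j(\lambda_{n_j}-\lambda_{n_{j+1}}).$$

Then $r_j\ge k$ and $r_j\ge n_j/2$. Play independent copies of the process of Lemma C.1, with ranks $r_j$, in blocks of masses $h_j$. Since $\sum_jh_j\le\sum_i\lambda_i$, these blocks fit in $T$ rounds.

Given the hidden matrices, block $j$ contributes to $G$ a matrix of rank at most $r_j$ and norm at most $h_j/r_j$. For $n_{j-1}<i\le n_j$, Weyl's inequality gives

$$\lambda_i(G)\le\sum_{l\ge j}h_l/r_l=\lambda_{n_j}\le\lambda_i.$$

The remaining eigenvalues vanish, so the process belongs to the class. Summation by parts gives

$$\sum_jh_j\ge\frac12\sum_jn_j(\lambda_{n_j}-\lambda_{n_{j+1}})=\frac12\sum_jr_j\lambda_{n_j}\ge\frac14\sum_jn_j\lambda_{n_j}\ge\frac{\tau_{k-1}}4.$$

For each block, the earlier blocks act only as independent randomness of the scheme. Lemma C.1 and Eq. (9) therefore yield

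$$\mathcal C^*\ge c\kappa\sum_j\min\{h_j,\kappa k^2/b\}\ge c\kappa\min\{\tau_{k-1}/4,\ \kappa k^2/b\}.$$

Since $A_k\le2\kappa^2k^2/b$, Eq. (8) follows. □

### C.2 Supporting Lemma

We use two classical facts.

- A standard Gaussian $d\times r$ matrix has expected operator norm at most $\sqrt d+\sqrt r$ (Davidson & Szarek, 2001).
- Hardy's inequality: for $\psi\in H^1(\mathbb R^r)$ and a subspace $F$ of codimension $m\ge3$,

$$\int\frac{\psi(w)^2}{\operatorname{dist}(w,F)^2}\,dw\le\frac4{(m-2)^2}\int\|\nabla\psi\|^2.\tag{10}$$

Eq. (10) is the usual Hardy inequality on $\mathbb R^m$, integrated along $F$.

**Lemma C.1.** *Let $5b\le r\le d$. There is a random matrix $U\in\mathbb R^{d\times r}$ with $\|U\|\le5\sqrt d$ and the following property. Let $a_t=U\theta_t/(5\sqrt d)$, where the $\theta_t$ are uniform in the unit ball of $\mathbb R^r$, independent of each other and of $U$. Then every scheme satisfies*

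$$\mathbb E\|\hat g_t\|^2\ge c\kappa\qquad\text{for all }t\le1+\kappa r^2/b.$$

*Proof.* **Fisher information.** Call a density $\psi^2$ on $\mathbb R^{d\times r}$, with $\psi\ge0$, *regular* if:

- it is supported in $\{\|U\|\le5\sqrt d\}$;
- $\psi$ is locally Lipschitz outside finitely many sets of the form $\{U:\operatorname{rank}(U^\top V)<b\}$, with $V\in\mathbb R^{d\times b}$ of rank $b$;
- $\nabla\psi$ is square integrable.

The exceptional sets are algebraic of codimension $r-b+1\ge2$, so almost every line in a given direction misses them. Thus $\psi$ is absolutely continuous on almost every such line, and $\psi\in H^1$. Define the $d\times d$ matrices

$$J=4\int\nabla\psi\,\nabla\psi^\top,\qquad\Sigma=\int UU^\top\psi^2.$$

Integration by parts gives $\int(U\psi)(2\nabla\psi)^\top=-rI$. Hence the Gram matrix $\begin{pmatrix}\Sigma&-rI\\-rI&J\end{pmatrix}$ is positive semidefinite, which implies

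$$J\succ0,\qquad r^2J^{-1}\preceq\Sigma\preceq25d\,I.\tag{11}$$

**The prior.** Take $\psi_0\propto h(U)e^{-\|U\|_F^2/4}$, where $h(U)=\min\{1,(5-\|U\|/\sqrt d)_+\}$. We have $\|\nabla h\|_F^2\le1/d$. Under the standard Gaussian measure, Markov's inequality gives $h=1$ with probability at least $1/2$. With expectations taken under that measure,

$$\operatorname{tr}J_0=\frac{\mathbb E\|2\nabla h-hU\|_F^2}{\mathbb Eh^2}\le20dr.$$

The prior is therefore regular, and $\log\det J_0\le d\log(20r)$.

**One round.** Suppose the current posterior $\psi^2$ is regular, with Fisher matrix $J$. The fresh draw of $V$ does not change it. We condition on $V$ and, if necessary, reveal extra measurements so that $V$ has rank $b$. A change of basis in its column space does not change the information revealed. So, in computing the posterior, we may assume

$$V^\top J^{-1}V=I_b.$$

After rescaling, the observation is $y=V^\top U\theta$. Put $\Gamma=V^\top UU^\top V$ and $n=r-b\ge4$. The likelihood is

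$$p(y\mid U)\propto(\det\Gamma)^{-1/2}\,(1-y^\top\Gamma^{-1}y)_+^{n/2}.$$

Its square root is locally Lipschitz in $U$ wherever $\Gamma\succ0$. With $x=\Gamma^{-1/2}y$, the score is

$$s=\nabla_U\log p=V\Gamma^{-1/2}\,\Xi\,\Gamma^{-1/2}V^\top U,\qquad\Xi:=\frac{n\,xx^\top}{1-\|x\|^2}-I_b.$$

Given $U$, the law of $x$ is rotation invariant and $\|x\|^2\sim\mathrm{Beta}(b/2,n/2+1)$. The ratio $\|x\|^2/(1-\|x\|^2)$ thus has mean $b/n$ and second moment $b(b+2)/(n(n-2))$. It follows that

$$\mathbb E\,\Xi=0,\qquad\mathbb E\,\Xi^2=\Big(\frac{n(b+2)}{n-2}-1\Big)I_b\preceq5b\,I_b.$$

Therefore $\mathbb E[s\mid U]=0$ and $\mathbb E[ss^\top\mid U]\preceq5b\,V\Gamma^{-1}V^\top$.

The new posterior has square root $\psi\sqrt{p(y\mid U)/p(y)}$. Let $J_+$ be its Fisher matrix. Almost everywhere, $2\nabla(\psi\sqrt p)=\sqrt p\,(2\nabla\psi+\psi s)$. Integrating first over $y$ gives

$$\mathbb EJ_+\preceq J+5b\,V\Big(\int\Gamma^{-1}\psi^2\Big)V^\top.\tag{12}$$

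**Applying Hardy's inequality.** Let $w_j=U^\top v_j$, where $v_j$ is the $j$-th column of $V$. Then

$$(\Gamma^{-1})_{jj}=\operatorname{dist}\big(w_j,\operatorname{span}\{w_i:i\ne j\}\big)^{-2}.$$

Put $f_j=J^{-1}v_j$, so that $f_j^\top v_i=\mathbf 1\{i=j\}$. Decompose $U=U_0+f_jw^\top$ with $U_0^\top v_j=0$. For fixed $U_0$ we have $w_j=w$, and the other $w_i$ are constant. For almost every $U_0$, their span has codimension $n+1$. Applying Eq. (10) in $w$ and integrating over $U_0$ gives

$$\int(\Gamma^{-1})_{jj}\psi^2\le\frac4{(n-1)^2}\int\|\nabla\psi^\top f_j\|^2=\frac{f_j^\top Jf_j}{(n-1)^2}=\frac1{(n-1)^2}.$$

In particular, the right side of Eq. (12) is finite, so the new posterior is almost surely regular. Concavity of $\log\det$, together with $n-1\ge3r/5$, gives

$$\mathbb E\log\det J_+-\log\det J\le\operatorname{tr}\big(J^{-1}(\mathbb EJ_+-J)\big)\le\frac{5b^2}{(n-1)^2}\le\frac{14b^2}{r^2}.$$

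**Conclusion.** Let $J_{t-1}$ and $\Sigma_{t-1}$ be the matrices of the posterior before round $t$. If $t-1\le\kappa r^2/b=dr^2/b^2$, then

$$\mathbb E\log\det J_{t-1}\le d\log(20r)+14d.$$

By Eq. (11) and Jensen's inequality, $\mathbb E(\det\Sigma_{t-1})^{1/d}\ge cr$.

Given the past, $a_t$ is independent of $V_t$ and has second moment $\Sigma_{t-1}/(25d(r+2))$. Eq. (2) and the arithmetic–geometric mean inequality now give

$$\mathbb E\|\hat g_t\|^2\ge\frac{\mathbb E(\operatorname{tr}\Sigma_{t-1}^{1/2})^2}{25\,bd(r+2)}\ge\frac{d^2\,\mathbb E(\det\Sigma_{t-1})^{1/d}}{25\,bd(r+2)}\ge c\kappa.\qquad\square$$

## D Limitations

Like Theorem 2.2 of Ma and Huang, our results concern the limit $\mu\to0$. The scheme needs a known bound on the gradient norms and stores a $d\times d$ matrix, and we have not tested it experimentally. We have not optimized the constants or the power of $\epsilon$.

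The multiplicative guarantees apply to the second moment $\mathcal C_T$. When translated to the variance $\mathcal C_T-\operatorname{tr}G$, the upper bound carries an extra term $C\epsilon\operatorname{tr}G$.

Finally, the lower bound allows arbitrary adaptation between rounds, but it assumes that the $b$ perturbations of one round are drawn together. For the two-point estimator, $b=1$, this is no restriction.
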